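# Convergence of Deterministic Diffusion at Fixed Bandwidth for Singular Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion replaces the Brownian noise of a score-based generative model by a smooth repulsion between samples, so that the score stays Lipschitz even for singular data. Existing proofs that this forward process reaches the noise distribution use the entropy of the data, which is infinite in the singular case. We prove convergence without an entropy assumption, on the torus, for every analytic kernel with positive Fourier coefficients, including the Gaussian at any fixed bandwidth. For an arbitrary data distribution, the limiting distance to the noise is controlled by the mass that the data concentrate near hypersurfaces. Convergence therefore holds for all data of dimension greater than $d-1$, and this threshold is sharp. It also holds for Cantor products of arbitrarily small dimension and for generically embedded manifolds of any positive dimension. Under a quantitative form of the hypothesis, we obtain polynomial energy decay, the optimal Wasserstein rate for the Gaussian kernel, and Monte Carlo accuracy for $N$ particles in time polynomial in $N$. The proof shows that typical trajectories have subexponential algebraic complexity.

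## 1 Introduction

A diffusion model transports data to noise and learns to undo the transport (Song et al. 2021). When the data lie on a low dimensional set, the score of the usual stochastic process blows up near the initial time (De Bortoli 2022). Elamvazhuthi et al. (2024) avoid this with a forward process taken from the blob method (Carrillo, Craig, and Patacchini 2019), in which samples repel each other through a Gaussian kernel of bandwidth $\epsilon$. Its score is smooth for every data distribution. They analyze the porous medium limit $\epsilon=0$, where this smoothness is lost, and leave open the long-term behavior for fixed $\epsilon>0$.

The same process is the gradient flow of the maximum mean discrepancy (Arbel et al. 2019). Chizat et al. (2026) prove local convergence for smoother-than-Coulomb Riesz kernels and regular positive densities. The closest result to ours is that of Lin and Rigollet (2026). For $C^2$ kernels with positive spectrum on closed manifolds, and densities in $L^p$ with $p>1$, they prove global convergence to the uniform distribution with energy decay $o(1/t)$. Their proof uses entropy dissipation, as does the convergence theory of Stein variational gradient descent (Lu, Lu, and Nolen 2019).

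These arguments do not reach the singular data for which deterministic diffusion was designed. The flow is a diffeomorphism, so a curve remains a curve and its entropy remains infinite. Some singular distributions are even stationary. The problem is to find which ones converge.

We show that convergence can fail only if the data concentrate near hypersurfaces. If the process stalls, it must expand volume exponentially around a positive fraction of the data. We prove that, up to a set of small mass, such expansion at time $T$ occurs only exponentially close to an algebraic hypersurface of degree $e^{o(T)}$.

Approximating orbits by polynomials in order to bound growth is an idea of Yomdin (1987). We apply it over long time intervals by parametrizing orbits with the mixed boundary conditions of Shilnikov (1967). The conclusion resembles saddle avoidance in optimization (Lee et al. 2016; Muşat and Boumal 2026). Here, however, the vector field depends on the whole data distribution, and neither the field nor the trajectories are known beforehand to converge.

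Section 2 describes the process and Section 3 states the results. Section 4 gives examples and counterexamples. Section 5 collects the tools, and Section 6 contains the main proofs.

## 2 Background

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, in place of a bounded domain with a confining boundary. Measures on $\mathbb T^d$ are identified with measures on $[0,1)^d$, and $\mathbf 1$ denotes the uniform distribution. Throughout, $K$ and $V$ are real analytic on $\mathbb T^d$, the kernel $K$ is even, and $\widehat K(k)>0$ for $k\ne0$. The main example is the periodized Gaussian $K_\epsilon$, with $\widehat K_\epsilon(k)=e^{-4\pi^2\epsilon^2|k|^2}$.

Given a data distribution $\rho_{\rm d}$, the forward process is

$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t=-\nabla(K*\rho_t+V),\qquad \rho_0=\rho_{\rm d}.\tag{1}$$

There is a unique global solution, and for each $t$ it depends weakly continuously on $\rho_{\rm d}$ (Dobrushin 1979). We have $\rho_t=(\Phi_t)_\#\rho_{\rm d}$, where $\Phi_t$ is the flow of $v_t$. The reverse process with exact scores applies $\Phi_T^{-1}$ to a sample of the noise.

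The energy $\mathcal F(\rho)=\frac12\int K*\rho\,d\rho+\int V\,d\rho$ is bounded and satisfies

$$\frac{d}{dt}\mathcal F(\rho_t)=-p(t)^2,\qquad p(t):=\|v_t\|_{L^2(\rho_t)}.\tag{2}$$

The Jacobian $J_T=\det\nabla\Phi_T$ satisfies

$$\log J_T(x)=\int_0^T(\nabla\cdot v_t)(\Phi_t(x))\,dt,\qquad \int_{\mathbb T^d}J_T\,dx=1.\tag{3}$$

When $V=0$, the noise distribution is $\mathbf 1$, and $\mathcal F$ differs by a constant from

$$\mathcal E(\rho)=\tfrac12\sum_{k\neq0}\widehat K(k)|\widehat\rho(k)|^2.$$

Note that $\mathcal E(\rho_t)\to0$ if and only if $\rho_t\to\mathbf 1$ weakly. Since $\mathcal E(\rho_t)$ is nonincreasing,

$$\int\log J_T\,d\rho_{\rm d}=\int_0^T\sum_k4\pi^2|k|^2\widehat K(k)|\widehat\rho_t(k)|^2\,dt\ \ge\ 8\pi^2T\,\mathcal E(\rho_T).\tag{4}$$

For a density, Jensen's inequality bounds the left side by $\int\rho_{\rm d}\log\rho_{\rm d}$. This is the known entropy argument. Our task is to bound the same quantity for singular data.

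## 3 Deterministic Diffusion for General Distributions

Let $Z(P)\subset\mathbb R^d$ denote the zero set of a real polynomial $P$.

**Definition 3.1.** For a probability measure $\rho$, set

$$Q_\rho(n,\delta)=\sup_{P\ne0,\ \deg P\le n}\rho\{x:\operatorname{dist}(x,Z(P))\le\delta\}.$$

The *hypersurface mass* of $\rho$ is

$$\mathfrak h(\rho)=\inf_{\beta\ge1}\ \liminf_{n\to\infty}Q_\rho(n,n^{-\beta}).$$

We call $\rho$ *spread*, with constant $A\ge1$, if $Q_\rho(n,\delta)\le An^A\delta^{1/A}$ for all $n\ge1$ and $0<\delta\le1$.

A spread measure has $\mathfrak h(\rho)=0$. Both conditions concern the data alone. Our main result is the following, where $W_1$ is the 1-Wasserstein distance.

**Theorem 3.2.** *Let $V=0$.*

*(i) For every probability measure $\rho_{\rm d}$,*

$$\lim_{t\to\infty}\mathcal E(\rho_t)\le C\,\mathfrak h(\rho_{\rm d})^2,$$

*where $C$ depends only on $d$ and $K$. In particular, $W_1(\rho_t,\mathbf 1)\to0$ whenever $\mathfrak h(\rho_{\rm d})=0$.*

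*(ii) If $\rho_{\rm d}$ is spread, then for $t\ge2$,*

$$\mathcal E(\rho_t)\le C\,t^{-1/3}(\log t)^{4/3},$$

*where $C$ depends only on $d$, $K$ and $A$. For $K=K_\epsilon$, also $W_1(\rho_t,\mathbf 1)\le C(\log t)^{-1/2}$.*

In practice one evolves finitely many samples,

$$\dot X_i=-\frac1N\sum_{j=1}^N\nabla K(X_i-X_j),\qquad \rho_t^N=\frac1N\sum_{i=1}^N\delta_{X_i(t)}.\tag{5}$$

**Theorem 3.3.** *Let $N\ge2$, and let $X_1(0),\dots,X_N(0)$ be independent samples from a spread measure. Then $\mathbb E\,\mathcal E(\rho^N_t)\le C/N$ for all $t\ge N^{10}$, where $C$ depends only on $d$, $K$ and $A$.*

Independent samples of the noise itself have expected energy of the same order $1/N$.

For nonuniform noise, one may let $t\to\infty$ first and remove the bandwidth afterwards.

**Theorem 3.4.** *Let $\rho_{\rm n}\in H^1(\mathbb T^d)$ be a probability density, and take $K=K_\epsilon$ and $V=-K_\epsilon*\rho_{\rm n}$. Then*

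$$\lim_{\epsilon\to0}\ \sup_{\mathfrak h(\rho_{\rm d})=0}\ \limsup_{t\to\infty}W_1(\rho_t,\rho_{\rm n})=0.$$

## 4 Examples

We first describe data covered by the theorems. A probability measure $\mu$ is *$\alpha$-Frostman* if $\mu(B(x,r))\le Cr^\alpha$ for all balls. Normalized volume on a compact smooth submanifold of dimension $k$ is $k$-Frostman.

To describe a generic embedding, fix $\theta>0$, $\gamma>1$, and a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Define a random map of the torus by

$$g(x)=x+\theta\sum_{j\ge1}2^{-j\gamma}\sum_{z\in\mathbb Z^d}\xi_{j,\,z\bmod 2^j}\ \chi(2^jx-z),\tag{6}$$

where the $\xi$'s are independent and uniform in the unit ball. For integers $k<\gamma$ we have $\|g-\mathrm{id}\|_{C^k}\le C\theta$, so $g$ is a diffeomorphism for small $\theta$.

**Proposition 4.1.**

*(a) We have $\mathfrak h(\rho)\le\sup\{\rho(S):S\text{ Borel},\ \dim_HS\le d-1\}$. Every $\alpha$-Frostman measure with $\alpha>d-1$ is spread.*

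*(b) For any $\alpha>0$, a product of $d$ one-dimensional $\alpha$-Frostman measures is spread.*

*(c) If $\mu$ is $\alpha$-Frostman for some $\alpha>0$, then $g_\#\mu$ is almost surely spread.*

The proof is at the end of Section 6. Part (a) covers every absolutely continuous distribution, even with infinite entropy. Part (b) covers Cantor products of arbitrarily small dimension. Part (c) covers manifolds of every positive dimension after an arbitrarily small deformation, which leaves the data singular and does not change their dimension.

Convergence also holds for a generic $C^\infty$ embedding. Let $V=0$ and let $\mu$ be as in (c). The limit $\inf_t\mathcal E(\rho_t)$ is upper semicontinuous in the data. Hence the smooth diffeomorphisms $f$ for which the data $f_\#\mu$ give a limit below $1/j$ form an open set. This set is dense: apply (c) to $f_\#\mu$ with $\gamma$ large and $\theta$ small, and truncate (6). By Baire's theorem, $f_\#\mu$ converges to the noise for a residual set of $f$.

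We next show that three features of Theorem 3.2 cannot be improved. Here $V=0$.

**The dimension threshold.** The uniform measure on $\{x_1=0\}$ has dimension $d-1$ and is stationary, because its potential is an even function of $x_1$ alone. For the Gaussian kernel, any coordinate that is constant on the data stays constant forever. This applies, for instance, to images padded with black pixels.

**The Wasserstein rate.** Let $K=K_\epsilon$. The densities $1+\cos(2\pi jx_1)$ are spread with a common constant. Their evolutions depend only on $x_1$ and have period $1/j$, so $|v_t|\le Ce^{-cj^2}$. Testing against $\cos(2\pi jx_1)/(2\pi j)$ gives

$$W_1(\rho_t,\mathbf 1)\ge (4\pi j)^{-1}-Cte^{-cj^2}.$$

Taking $j$ to be a large multiple of $\sqrt{\log t}$ shows that the rate $(\log t)^{-1/2}$ is optimal over this class.

**The topology.** Weak convergence cannot be replaced by convergence in total variation, even for densities.

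**Proposition 4.2.** *For a residual set of probability densities $\rho_{\rm d}$ in $L^1$, we have $\limsup_{t\to\infty}\|\rho_t-\mathbf 1\|_{L^1}=2$.*

*Proof.* The total variation norm is weakly lower semicontinuous. So the set $G_j$ of densities with $\|\rho_t-\mathbf 1\|_{L^1}>2-1/j$ for some $t>j$ is open. It suffices to show that $G_j$ is dense.

Given a density $f$ and $\theta\in(0,1)$, start (1) from $(1-\theta)f+\theta\delta_0$. By (2), there are times $t_i\to\infty$ with $p(t_i)\to0$ and $\rho_{t_i}\to\rho_*$ weakly. The limit has an atom, so $K*\rho_*$ is a nonconstant analytic function. Its critical set is Lebesgue null and contains the support of $\rho_*$. Hence the total variation norm of $\rho_{t_i}-\mathbf 1$ tends to $2$.

Fix a large $i$ and replace $\delta_0$ by a sufficiently narrow density. This gives an element of $G_j$ within distance $2\theta$ of $f$. □

## 5 Mathematical Preliminaries and Definitions

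We use three results from real algebraic geometry. In them, $c$ is an absolute constant.

**(R1)** (Renegar 1992.) Let $W\subset\mathbb R^\ell$ be the projection of a subset of $\mathbb R^\ell\times\mathbb R^k$ defined by $s\ge2$ real polynomial equations or inequalities of degree at most $q\ge2$. Then membership in $W$ is determined by the signs of at most $(sq)^{ck\ell}$ polynomials of degree at most $(sq)^{ck}$. Multiplying the nonzero ones, we obtain $\partial W\subset Z(P)$ with $P\ne0$ and $\deg P\le(sq)^{2ck\ell}$.

**(R2)** (Milnor 1964.) The zero set of a polynomial of degree at most $n$ on $\mathbb R^\ell$ has at most $n(2n-1)^{\ell-1}$ connected components.

**(R3)** (Basu, Pollack, and Roy 2005.) A family of $s$ polynomials of degree at most $q$ on $\mathbb R^\ell$ realizes at most $(csq)^\ell$ sign patterns.

The next lemma is a standard count in the style of Vitushkin; see Yomdin and Comte (2004). It is used only for the examples.

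**Lemma 5.1.** *Cut $\mathbb R^d$ into closed boxes, some unbounded, by at most $k$ hyperplanes orthogonal to each axis. If $P\neq0$ and $\deg P\le n$, then $Z(P)$ meets at most $C_dn^dk^{d-1}$ boxes.*

*Proof.* For each box that meets $Z(P)$, choose a face of least dimension $j$ that meets it, allowing the box itself. If $j\ge1$, the relative interior of this face contains a connected component of the intersection of $Z(P)$ with the affine hull of the face. There are $O(k^{d-j})$ such hulls, each with $O(n^d)$ components by (R2). If $j=0$, the Schwartz–Zippel bound gives at most $nk^{d-1}$ vertices on $Z(P)$. Each face belongs to at most $2^d$ boxes. □

We treat (1) and (5) together. Let $N\ge1$ and $D=Nd$. A periodic gradient field $b_t$ on $\mathbb R^D$, continuous in $t$, is *admissible* if it extends holomorphically to $\{z\in\mathbb C^D:|\operatorname{Im}z|<\sigma\}$ and satisfies there, for $s\le t$,

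$$|b_t|\le\Lambda\sqrt N,\qquad\|\nabla b_t\|,\|\nabla^2b_t\|\le\Lambda,\qquad\|\nabla b_t-\nabla b_s\|\le\Lambda\int_s^tp.\tag{7}$$

Here $\Lambda\ge1$ and $0\le p\le\Lambda$, and the norms are Euclidean and operator norms. There are two cases of interest.

- The field $v_t$ in (1) is admissible with $N=1$ and $p$ as in (2). Indeed, $\partial_t(K*\rho_t)(z)=-\int\nabla K(z-y)\cdot v_t(y)\,d\rho_t(y)$.
- The field in (5) is admissible with $p=0$. Indeed, $|(\nabla b\,y)_i|\le C(|y_i|+N^{-1}\sum_j|y_j|)$, and the same bound multiplied by $|y'|$ holds for $\nabla^2b(y,y')$.

In both cases $\sigma$ and $\Lambda$ do not depend on the data or on $N$. We write $x_t\in\mathbb R^D$ for the trajectory of $b_t$ starting at $x$, and $J_T$ for the Jacobian of the flow. It satisfies (3) on $\mathbb T^D$.

Set

$$\eta=\min\{\sigma/21,\ 1/(42\Lambda)\},\qquad h=1/\lceil4\Lambda\sqrt N/\eta\rceil .$$

An interval $[s,s']$ with endpoints in $h\mathbb Z$ is *slow* for $x$ if

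$$\int_s^{s'}\big(|\dot x_t|+p(t)\big)\,dt\le\frac{\eta}{1+s'-s}.\tag{8}$$

Every such interval of length $h$ is slow. For an integer $T$, let $m_T(x)$ be the least number of slow intervals that partition $[0,T]$.

## 6 Analysis

We first count slow intervals, then approximate the dynamics on each by polynomials, and finally join the pieces. Constants $C$ may depend on $d$, $K$, $\sigma$, $\Lambda$ and, for spread data, on $A$. They do not depend on $N$ or $T$.

**Lemma 6.1.** *Let $a<a'$ be nonnegative integers and $\lambda=\int_a^{a'}(|\dot x_t|+p)\,dt$. Then $[a,a']$ can be partitioned into at most $1+C\lambda+C\sqrt{(a'-a)\lambda}$ slow intervals.*

*Proof.* Choose maximal slow intervals from left to right, and extend each one except the last by $h$. The extended intervals are not slow, and they cover almost every time at most twice. Let $\ell_i$ be their lengths and $\lambda_i$ the corresponding integrals. Since $(1+\ell_i)\lambda_i>\eta$, we have $1\le C\lambda_i+C\sqrt{\ell_i\lambda_i}$. Sum over $i$ and apply the Cauchy–Schwarz inequality. □

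For the process (1), we have $\lambda\le C(a'-a)$ and $\int\lambda\,d\rho_{\rm d}\le2\int_a^{a'}p$. By (2) and Jensen's inequality, the $\rho_{\rm d}$-average of the number of intervals is therefore at most

$$1+C(a'-a)^{3/4}\big(\mathcal F(\rho_a)-\mathcal F(\rho_{a'})\big)^{1/4}.\tag{9}$$

Fix an integer $T\ge2$, and tile $\mathbb R^D$ by cubes of diameter $\eta/(1+T)$. A *label* consists of one cube and an interval $[s,s']\subset[0,T]$ with endpoints in $h\mathbb Z$. A trajectory *carries* the label if the interval is slow for it and $x_s$ lies in the cube.

The flow across a slow interval can have exponentially large derivatives. The next lemma avoids them by prescribing the unstable coordinates at the final time.

**Lemma 6.2.** *Let $\bar x$ carry a label with interval $[s,s']$, and set $r=\eta/(1+s'-s)$. There is a family of trajectories $\xi_t(w)$, $t\in[s,s']$, indexed by $w\in\mathbb R^D$ with $|w|\le5r$, such that:*

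1. *$|\xi_t(w)-\bar x_t|\le20r$;*
2. *every trajectory carrying the label belongs to the family;*
3. *for every integer $q\ge1$, there are polynomial maps $P^-,P^+$ of degree at most $q$ with $|\xi_s(w)-P^-(w)|\le2^{-q}$ and $|\xi_{s'}(w)-P^+(w)|\le2^{-q}$.*

*Proof.* The matrix $M=\nabla b_s(\bar x_s)$ is real and symmetric. Let $\Pi_+$ be the orthogonal projection onto its positive eigenspaces, and let $\Pi_-=I-\Pi_+$. A curve $\bar x_t+y_t$ is a trajectory if and only if $\dot y=My+f_t(y)$, where

$$f_t(y)=b_t(\bar x_t+y)-b_t(\bar x_t)-My.$$

We have $f_t(0)=0$. By (7) and (8), $f_t$ is holomorphic and $21\Lambda r$-Lipschitz on the complex ball $|y|\le20r$.

For $w\in\mathbb C^D$ with $|w|<10r$, consider the equation

$$\begin{aligned}y_t={}&e^{(t-s)M}\Pi_-w+e^{(t-s')M}\Pi_+w\\&+\int_s^te^{(t-u)M}\Pi_-f_u(y_u)\,du-\int_t^{s'}e^{(t-u)M}\Pi_+f_u(y_u)\,du.\end{aligned}\tag{10}$$

Each exponential, multiplied by its projection, has norm at most $1$. The first two terms are orthogonal, so their sum has norm at most $|w|$. Moreover, $21\Lambda r(s'-s)\le\frac12$. The right side of (10) is therefore a contraction of the set of continuous curves with $\sup_t|y_t|\le20r$.

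The fixed point $y_t(w)$ solves the differential equation. It is a uniform limit of iterates, so it is holomorphic in $w$ and real for real $w$. Put $\xi_t(w)=\bar x_t+y_t(w)$. This gives the first claim.

If $x$ carries the same label, then $y_t=x_t-\bar x_t$ satisfies $|y_t|\le3r$. By variation of constants it solves (10) with $w=\Pi_-y_s+\Pi_+y_{s'}$, and $|w|\le3\sqrt2\,r\le5r$. Uniqueness gives the second claim.

For $|w|\le5r$, the function $\zeta\mapsto y_t(\zeta w)$ is holomorphic on $|\zeta|<2$ and bounded by $20r\le1$. By Cauchy's estimate, the Taylor term of degree $j$ of $y_t(w)$ has norm at most $2^{-j}$. Truncating at degree $q$ gives the third claim. □

The following estimate replaces the entropy bound.

**Lemma 6.3.** *Let $b_t$ be admissible, let $\rho$ be any probability measure on $[0,1)^d$, and let $X$ have law $\rho^{\otimes N}$. For integers $T\ge2$ and $m\ge1$, and for $0<\delta\le1$ and $L\in\mathbb R$,*

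$$\mathbb P\big(m_T(X)\le m,\ \log J_T(X)\ge L\big)\le N\,Q_\rho\big((NT)^{CNm},\delta\big)+e^{CNm-L}\,\delta^{-Nd}.$$

*Proof.* Since $m_T\le T/h$ and the right side is nondecreasing in $m$, we may assume $m\le T/h$. Let $q$ be the least positive integer with $m2^{2-q}e^{\Lambda T}\le1/T$. Then $m,q\le CNT$.

*Step 1: itineraries.* Trajectories from $[0,1)^D$ move a distance at most $\Lambda\sqrt NT$, so together they carry at most $(NT)^{CN}$ labels. For each of these labels, fix a reference trajectory and the polynomials of Lemma 6.2.

Let $S$ be the set of $x\in[0,1)^D$ with $m_T(x)\le m$ and $\log J_T(x)\ge L$. Every $x\in S$ has an *itinerary*: a sequence of $k\le m$ labels that it carries and whose intervals partition $[0,T]$. At most $(NT)^{CNm}$ itineraries arise in this way.

For each such itinerary $\iota$, let $W_\iota$ be the set of $x\in\mathbb R^D$ for which there exist $w_1,\dots,w_k\in\mathbb R^D$ satisfying

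$$\begin{gathered}|w_i|\le5r_i\quad(i\le k),\qquad|x-P_1^-(w_1)|\le2^{1-q},\\|P_i^+(w_i)-P_{i+1}^-(w_{i+1})|\le2^{1-q}\quad(i<k).\end{gathered}\tag{11}$$

By Lemma 6.2, $W_\iota$ contains every point with itinerary $\iota$. Hence $W=\bigcup_\iota W_\iota$ contains $S$.

*Step 2: $W$ has small volume.* Let $x\in W_\iota$. The trajectories $\xi^i(w_i)$ join with jumps of size at most $2^{2-q}$, and the first starts within that distance of $x$. By Grönwall's inequality and the choice of $q$, the true trajectory $x_t$ stays within $1/T$ of them. On the $i$th interval $I_i$ it is thus within $1/T+20r_i$ of the reference trajectory $\bar x^i$.

The function $\nabla\cdot b_t$ is $D\Lambda$-Lipschitz, and $r_i|I_i|\le\eta$. Therefore

$$\Big|\log J_T(x)-\sum_i\int_{I_i}(\nabla\cdot b_t)(\bar x^i_t)\,dt\Big|\le D\Lambda(1+20\eta m)\le CNm.$$

The sum depends only on $\iota$, and $W_\iota$ contains a point of $S$. It follows that $J_T\ge e^{L-CNm}$ on all of $W$. Since $J_T$ has integral $1$ over each period cell,

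$$|W\cap[-1,2]^D|\le3^De^{CNm-L}.\tag{12}$$

*Step 3: slices of $W$ have boundaries of low degree.* Fix all but one of the $N$ blocks of $x\in(\mathbb R^d)^N$. After squaring, (11) consists of $2k$ inequalities of degree at most $2q$, with $d$ free variables and $kD$ quantified variables. By (R1), the boundary of the slice of $W_\iota$ lies in the zero set of a nonzero polynomial of degree at most $(NT)^{CNm}$. Multiplying these polynomials over all itineraries gives the same statement for the slice of $W$, with a larger $C$.

*Step 4: comparison with a smoothed measure.* Let $X_i'=X_i+\delta\zeta_i$, where the $\zeta_i$ are uniform in the unit ball of $\mathbb R^d$ and independent of each other and of $X$. The law of $X'$ is supported in $[-1,2]^D$ and has density at most $C^N\delta^{-Nd}$. By (12),

$$\mathbb P(X'\in W)\le e^{CNm-L}\delta^{-Nd}.$$

Now change $X$ into $X'$ one block at a time. If the $i$th change leaves $W$, then $X_i$ is within $\delta$ of the boundary of the slice determined by the other blocks. Those blocks are independent of $X_i$. By Step 3, this event has probability at most $Q_\rho((NT)^{CNm},\delta)$. Summing over $i$ bounds $\mathbb P(X\in W)$ as claimed. □

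**Lemma 6.4.** *(i) For the process (1), with any $V$ and any data,*

$$\liminf_{T\to\infty}\rho_{\rm d}\{\log J_T\ge T^{19/20}\}\le\mathfrak h(\rho_{\rm d}).$$

*(ii) In the setting of Lemma 6.3, if $\rho$ is spread, then*

$$\mathbb E\log J_T(X)\le CN^2\log(NT)\,\mathbb E\,m_T(X).$$

*Proof.* (i) Fix $\beta\ge1$. For large $n$, take

$$T=\lceil(\log n)^{10/9}\rceil,\qquad m=\lfloor T^{4/5}\rfloor,\qquad\delta=n^{-\beta},\qquad L=T^{19/20}.$$

By (9) and Markov's inequality, $\rho_{\rm d}\{m_T>m\}\le CT^{-1/20}$. Also, $T^{Cm}\le n$ for large $n$, and $e^{Cm-L}\delta^{-d}\to0$. Lemma 6.3 with $N=1$ gives

$$\rho_{\rm d}\{\log J_T\ge L\}\le Q_{\rho_{\rm d}}(n,n^{-\beta})+o(1).$$

Take the lower limit in $n$ and then the infimum over $\beta$.

(ii) For each $m$, take $\delta=(NT)^{-C_1Nm}$ and $L=C_2N^2m\log(NT)$. If $C_1$ and then $C_2$ are large enough, both terms in Lemma 6.3 are at most $(NT)^{-2m}$. Summing over $m$, we find that

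$$\log J_T\le C_2N^2\,m_T\log(NT)$$

outside an event of probability at most $C(NT)^{-2}$. On that event we use $\log J_T\le\Lambda DT$. □

We can now prove the theorems of Section 3.

*Proof of Theorem 3.2.* (i) Let $\mathcal E_\infty=\lim_t\mathcal E(\rho_t)$. The Cauchy–Schwarz inequality in Fourier space gives $\|\nabla\cdot v_t\|_\infty\le C\mathcal E(\rho_t)^{1/2}$. By (3) and (4),

$$8\pi^2\mathcal E_\infty\le T^{-1/20}+\rho_{\rm d}\{\log J_T\ge T^{19/20}\}\cdot\frac CT\int_0^T\mathcal E(\rho_t)^{1/2}\,dt.$$

Lemma 6.4(i) yields $\mathcal E_\infty\le C\,\mathfrak h(\rho_{\rm d})\,\mathcal E_\infty^{1/2}$, which is the claim.

(ii) Put $e_j=\mathcal E(\rho_{2^j})$. Apply (9) on $[0,1]$ and on each interval $[2^i,2^{i+1}]$. Together with (4) and Lemma 6.4(ii), this gives, for $j\ge1$,

$$2^je_j\le Cj\Big(j+\sum_{i=0}^{j-1}2^{3i/4}e_i^{1/4}\Big).$$

If $e_i\le B(1+i)^{4/3}2^{-i/3}$ for all $i<j$, it follows that $e_j\le C(1+B^{1/4})j^{4/3}2^{-j/3}$. The induction closes for a sufficiently large constant $B$. Monotonicity gives the energy bound at all times $t\ge2$.

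For the Gaussian kernel, convolve a 1-Lipschitz test function with a Schwartz approximate identity whose Fourier transform is supported in $|k|\le R$. This gives

$$W_1(\rho_t,\mathbf 1)\le C/R+Ce^{2\pi^2\epsilon^2R^2}\mathcal E(\rho_t)^{1/2}.$$

Take $R$ to be a small multiple of $\sqrt{\log t}$. □

The next proof uses the divergence of the full particle system. For initial laws with a density, this computation underlies the entropy method of Banerjee, Balasubramanian, and Ghosal (2025).

*Proof of Theorem 3.3.* The system (5) is the gradient flow of $N\mathcal E(\rho^N)$, so $\int_0^\infty|\dot X|^2dt\le CN$. For $T=N^{10}$, Lemma 6.1 gives $m_T\le CN^{1/4}T^{3/4}$. Moreover,

$$\nabla\cdot b=-\frac1N\sum_{i\ne j}\Delta K(X_i-X_j)\ge8\pi^2N\mathcal E(\rho^N)-|\Delta K(0)|.$$

Integrating in time, and using monotonicity of the energy and Lemma 6.4(ii), we get

$$\mathbb E\,\mathcal E(\rho_T^N)\le C/N+CN^{5/4}T^{-1/4}\log(NT)\le C/N.$$

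The energy does not increase after time $T$. □

The limit $\epsilon\to0$ in the next proof follows the commutator argument of Lions and Mas-Gallic (2001).

*Proof of Theorem 3.4.* Let $\phi=K_{\epsilon/\sqrt2}$, so that $K_\epsilon=\phi*\phi$, and put $w_t=\phi*\rho_t$. Up to a constant, $\mathcal F(\rho_t)=\frac12\|w_t-\phi*\rho_{\rm n}\|_2^2$. Also,

$$\int\nabla\cdot v_t\,d\rho_t=\int\nabla(w_t-\phi*\rho_{\rm n})\cdot\nabla w_t\ge\tfrac12\|\nabla w_t\|_2^2-\tfrac12\|\nabla\rho_{\rm n}\|_2^2.$$

Fix $\epsilon$. Since $\log J_T\le CT$, Lemma 6.4(i) gives $\liminf_TT^{-1}\int\log J_T\,d\rho_{\rm d}\le0$. Let $B=\|\nabla\rho_{\rm n}\|_2^2+1$. As $p^2$ is integrable, some time average of $\|\nabla w_t\|_2^2+B\epsilon^{-2}p(t)^2$ is less than $B$. Hence there is a time $t_\epsilon$ with $\|\nabla w_{t_\epsilon}\|_2^2\le B$ and $p(t_\epsilon)\le\epsilon$.

Now take any sequence $\epsilon\to0$, allowing the data to vary. Constants below do not depend on $\epsilon$. Along a subsequence, $w_{t_\epsilon}$ converges to a probability density $w$, weakly in $H^1$ and strongly in $L^2$. For a smooth vector field $\psi$, at time $t=t_\epsilon$,

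$$\Big|\int\phi*(\psi\rho_t)\cdot\nabla(w_t-\phi*\rho_{\rm n})\Big|=\Big|\int\psi\cdot v_t\,d\rho_t\Big|\le\epsilon\|\psi\|_\infty.$$

The Gaussians on $\mathbb R^d$ satisfy $|z|\phi(z)\le C\epsilon K_\epsilon(z)$. Thus $|\phi*(\psi\rho_t)-\psi w_t|\le C_\psi\,\epsilon\,\phi*w_t$, which tends to zero in $L^2$. Passing to the limit gives $w\nabla(w-\rho_{\rm n})=0$ almost everywhere.

Since $w>0$ wherever $w>\rho_{\rm n}$, the function $(w-\rho_{\rm n})_+$ is constant. The two densities have equal mass, so $w=\rho_{\rm n}$. Finally, by monotonicity of the energy,

$$\sup_{t\ge t_\epsilon}W_1(\rho_t,\rho_{\rm n})\le C\epsilon+C\|w_{t_\epsilon}-\phi*\rho_{\rm n}\|_2\to0.\qquad\square$$

It remains to verify the examples.

*Proof of Proposition 4.1.* (a) Use the grid with cuts at $0,1/k,\dots,1$ in each coordinate, where $k=\lfloor1/\delta\rfloor$. A point within $\delta$ of $Z(P)$ lies in a box equal or adjacent to one that meets $Z(P)$. By Lemma 5.1, such points of $[0,1)^d$ are covered by $Cn^d\delta^{1-d}$ cubes of side at most $2\delta$. For an $\alpha$-Frostman measure this gives $Q_\rho(n,\delta)\le Cn^d\delta^{\alpha-d+1}$.

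Next let $\tau<\mathfrak h(\rho)$. For each $j$, there are $n_j\ge2^j$ and a nonzero polynomial of degree at most $n_j$ whose zero set has an $n_j^{-j}$-neighborhood $S_j\subset[0,1)^d$ with $\rho(S_j)\ge\tau$. Then $S=\limsup_jS_j$ has mass at least $\tau$. Since $\sum_jn_j^{d-j\kappa}<\infty$ for every $\kappa>0$, the coverings above show that $\dim_HS\le d-1$.

(b) Cut each coordinate interval into $k$ intervals of equal mass. Their lengths are at least $ck^{-1/\alpha}$, which is at least $\delta$ for a suitable $k\asymp\delta^{-\alpha}$ when $\delta$ is small. Every bounded box has mass $k^{-d}$. Lemma 5.1 gives $Q_\rho(n,\delta)\le Cn^d/k\le Cn^d\delta^\alpha$.

(c) Here constants may depend on $\mu$, $\theta$ and $\gamma$. Fix an integer $B\ge\gamma d+\alpha$. At level $j$, put $n_j=\lfloor2^{j\alpha/(8d)}\rfloor$ and use the grid of (a) with $k=2^{jB}$. For $P\ne0$ of degree at most $n_j$, let $S_P\subset[0,1)^d$ be the union of the boxes equal or adjacent to one that meets $Z(P)$. Then $|S_P|\le Cn_j^d/k$.

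We count the possible sets $S_P$. The polynomial $P$ has $\ell\le C2^{j\alpha/8}$ coefficients. By (R1), whether $Z(P)$ meets a given box is determined by the signs of $(Cn_j)^{C\ell}$ polynomials of degree $(Cn_j)^C$ in these coefficients. By (R3), there are at most $\exp(Cj2^{j\alpha/4})$ distinct sets $S_P$.

Partition the torus into the cubes $R_z=2^{-j}(z+[-\frac12,\frac12)^d)$, and group them into $2^d$ classes according to $z\bmod2$. Fix one class, and condition on all variables in (6) except those of level $j$ in that class. On the cubes of this class, $g$ is then a fixed map plus the independent translations $\theta2^{-j\gamma}\xi_{j,z}$.

For a fixed $S_P$, the variables $Y_z=\mu(R_z\cap g^{-1}(S_P))$ are therefore conditionally independent. They satisfy $0\le Y_z\le\mu(R_z)$ and

$$\sum_z\mathbb EY_z\le C2^{j\gamma d}|S_P|\le C2^{-j\alpha/4},\qquad\sum_z\mu(R_z)^2\le C2^{-j\alpha}.$$

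By Hoeffding's inequality, $\sum_zY_z$ exceeds its mean by $2^{-j\alpha/4}$ with probability at most $\exp(-c2^{j\alpha/2})$. Take a union bound over the classes and the sets $S_P$, and apply the Borel–Cantelli lemma. Almost surely, there is a finite $C$ such that

$$Q_{g_\#\mu}(n_j,2^{-jB})\le C2^{-j\alpha/4}\qquad\text{for all }j.$$

Given a small $\delta$, choose $j$ with $2^{-(j+1)B}<\delta\le2^{-jB}$. Use the last bound if $n\le n_j$, and the trivial bound $Q\le1$ otherwise. In both cases $Q_{g_\#\mu}(n,\delta)\le Cn\,\delta^{\alpha/(8dB)}$, so $g_\#\mu$ is spread. □

## 7 Conclusion

At any fixed bandwidth, deterministic diffusion on the torus carries the data to uniform noise unless the data concentrate near hypersurfaces. No density or entropy bound is needed, and generic manifolds of every positive dimension are covered. The dimension threshold $d-1$ and the Gaussian Wasserstein rate are sharp. We do not claim that the exponent $1/3$ or the time $N^{10}$ is optimal.

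These results concern the forward process. When $d=1$, the flow maps arcs to arcs, so the exact reverse output $(\Phi_T^{-1})_\#\mathbf 1$ also converges weakly to $\rho_{\rm d}$ whenever $\mathfrak h(\rho_{\rm d})=0$. In every dimension its total variation error equals that of $\rho_T$ from $\mathbf 1$, so by Proposition 4.2 this error need not vanish. Whether the reverse output converges weakly for singular data when $d\ge2$ is not settled here.

## References

Arbel, M.; Korba, A.; Salim, A.; and Gretton, A. 2019. Maximum mean discrepancy gradient flow. *Advances in Neural Information Processing Systems*, 32.

Banerjee, S.; Balasubramanian, K.; and Ghosal, P. 2025. Improved finite-particle convergence rates for Stein variational gradient descent. In *International Conference on Learning Representations*.

Basu, S.; Pollack, R.; and Roy, M.-F. 2005. On the Betti numbers of sign conditions. *Proceedings of the American Mathematical Society*, 133: 965–974.

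Carrillo, J. A.; Craig, K.; and Patacchini, F. S. 2019. A blob method for diffusion. *Calculus of Variations and Partial Differential Equations*, 58: 1–53.

Chizat, L.; Colombo, M.; Colombo, R.; and Fernández-Real, X. 2026. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

De Bortoli, V. 2022. Convergence of denoising diffusion models under the manifold hypothesis. arXiv:2208.05314.

Dobrushin, R. L. 1979. Vlasov equations. *Functional Analysis and Its Applications*, 13: 115–123.

Elamvazhuthi, K.; Zhang, X.; Jacobs, M.; Oymak, S.; and Pasqualetti, F. 2024. A score-based deterministic diffusion algorithm with smooth scores for general distributions. In *AAAI Conference on Artificial Intelligence*.

Lee, J. D.; Simchowitz, M.; Jordan, M. I.; and Recht, B. 2016. Gradient descent only converges to minimizers. In *Conference on Learning Theory*.

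Lin, Z.; and Rigollet, P. 2026. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

Lions, P.-L.; and Mas-Gallic, S. 2001. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *Comptes Rendus de l'Académie des Sciences, Série I*, 332: 369–376.

Lu, J.; Lu, Y.; and Nolen, J. 2019. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM Journal on Mathematical Analysis*, 51: 648–671.

Milnor, J. 1964. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15: 275–280.

Muşat, A.-A.; and Boumal, N. 2026. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13: 255–352.

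Shilnikov, L. P. 1967. On a Poincaré–Birkhoff problem. *Mathematics of the USSR-Sbornik*, 3: 353–371.

Song, Y.; Sohl-Dickstein, J.; Kingma, D. P.; Kumar, A.; Ermon, S.; and Poole, B. 2021. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*.

Yomdin, Y. 1987. Volume growth and entropy. *Israel Journal of Mathematics*, 57: 285–300.

Yomdin, Y.; and Comte, G. 2004. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer.
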